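# Periodic Policies and Uncomputable Optimal Costs in Affine Monotonic Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-state affine monotonic models, in which a policy is a sequence of state-to-control maps and its cost is the upper limit of its finite horizon costs. The optimal cost function $J^*$ can violate Bellman's equation, and we ask how else it can be found. The answer depends on the sign of the costs. For nonnegative costs, given a contractive policy and a compactness and continuity condition, we show that eventually periodic policies come arbitrarily close to optimal from each initial state. For nonpositive costs, under the same compactness and continuity condition, this remains true if the finite horizon optimal costs are bounded or the terminal cost is strictly negative.

Our main result is that the general nonpositive model is as complicated as its definition permits. With finitely many controls, rational data, and no randomization, its finite optimal costs are exactly the nonpositive real numbers that are upper limits of computable sequences of rationals. All of these arise with a fixed number of states, in models that have a contractive policy and a real-valued $J^*$. In particular, there is a single finite problem, fully observed and unconstrained, whose optimal cost is not the limit of any computable sequence of rationals.

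## I. Introduction

An affine monotonic model is a dynamic programming (DP) problem in which each stationary policy $\mu$ acts on cost vectors through a mapping $T_\mu J=b_\mu+A_\mu J$, where $A_\mu$ is a nonnegative matrix. The row sums of $A_\mu$ are unrestricted. The class therefore contains multiplicative and exponential cost problems, as well as additive cost problems whose costs have one sign. It was introduced by Bertsekas [1], and its finite-state version was analyzed in his paper [2], which is our starting point.

The theory is well developed when the policies that matter are *contractive*, meaning that $A_\mu^N\to0$. See Veinott [3] for transient models, Denardo and Rothblum [4] and Patek [5] for exponential costs, and Peng, Stachurski, and Yeh [6] for a recent general treatment. Once noncontractive policies can be optimal, the optimal cost function $J^*$ may fail to satisfy Bellman's equation. This was shown by Bertsekas and Yu [7] for stochastic shortest path problems, and in [2] for exponential costs. The analysis of [2] accordingly turns to $\hat J$, the optimal cost over contractive policies, and proves that it is the largest real-valued solution of the equation.

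Two matters are left open in [2]. The first is how to obtain $J^*$ itself when costs are nonnegative. The second, raised in its concluding remarks, is the model with nonpositive costs. We prove the following.

1. *Nonnegative costs.* Under the two standing assumptions of [2], $J^*(i)$ is the infimum of the costs of eventually periodic policies (Prop. 2). With finite control sets and rational data, an algorithm therefore converges monotonically to $J^*$ (Prop. 4).

2. *Nonpositive costs, favorable cases.* For compact control sets and continuous data, the same conclusions hold if the finite horizon optimal costs are bounded, or if the terminal cost is strictly negative (Props. 3 and 4). The second case includes risk-seeking exponential cost problems.

3. *Nonpositive costs in general.* A real number $r\le0$ is the optimal cost at some state of a nonpositive model with finite control sets and rational data if and only if $r$ is the upper limit of a computable sequence of rationals (Prop. 8). A fixed number of states suffices. For one such model, no algorithm generates a sequence that converges to $J^*$ (Prop. 9).

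The last statement is stronger than undecidability of a threshold question, and stronger than the impossibility of computing $J^*$ to a prescribed accuracy. Both of those are compatible with a convergent iterative method that lacks a stopping rule. Here even asymptotic convergence is excluded, so no computable variant of value or policy iteration can solve the model in general. The result concerns the policies of [1], [2], which apply one control at each state and time. We do not claim it for randomized or history-dependent policies.

The closest earlier results concern blind control, where the same control must be applied at all states. For blind and partially observed average cost problems, Madani, Hanks, and Condon [8] showed that the optimal cost cannot be computed to a prescribed accuracy. Chatterjee, Saona, and Ziliotto [9] showed that it is nevertheless the limit of a computable monotone sequence, and that eventually periodic policies are nearly optimal in the blind case. Our nonpositive model is thus harder than these problems. Boundedness of the products of given matrices is undecidable (Blondel and Tsitsiklis [10]), and emptiness of probabilistic Büchi automata is $\Sigma^0_2$-complete (Chadha, Sistla, and Viswanathan [11]). For fully observed problems, Piribauer and Baier [12] prove that a number of threshold questions are as hard as the positivity problem for linear recurrences.

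We borrow several tools from this literature. Testing the equality of two words by a squared difference, and converting signed matrices to nonnegative ones, are classical techniques for probabilistic automata. They are associated with Nasu and Honda, Claus, and Turakainen, and are surveyed by Rote [13]. The same survey describes Condon and Lipton's device of presenting a computation many times over. The use of an infinite product to force input blocks of growing length is due to Baier and Größer [14]. The partition into classes in our Prop. 1 is in the spirit of Blackwell's analysis of nonhomogeneous chains [15] and of the super-supports of [9].

Two further steps are needed for the main result. We show that the upper limit in the cost criterion can force independently controlled states to act in unison. We then show that growth of the weights can be made both necessary and attainable only by following an infinite computation, so that the output of that computation determines the cost.

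Section II gives the model and the assumptions. Section III treats the cases where periodic policies suffice. Section IV contains the main result, and its proof does not depend on Section III.

In what follows, cost vectors are columns and weight vectors are rows. We write $e_i$ for the $i$th unit row vector, $\mathbf 1$ for the column of ones, and $\operatorname{supp}y$ for the set of indices at which $y$ is nonzero. For a set of states $S$, the vector $y^S$ agrees with $y$ on $S$ and is zero elsewhere. Vector inequalities, limits, maxima, and positive parts $y^+$ are taken component by component.

## II. Problem Formulation

The states are $i=1,\dots,n$, and state $i$ has a nonempty control set $U(i)$. We are given scalars $b(i,u)$ and $A_{ij}(u)\ge0$ for $u\in U(i)$, and a terminal cost vector $\bar J\in\Re^n$. Let $\mathcal M=U(1)\times\cdots\times U(n)$. For $\mu\in\mathcal M$, let $b_\mu$ and $A_\mu$ have components $b(i,\mu(i))$ and $A_{ij}(\mu(i))$, and set
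$$T_\mu J=b_\mu+A_\mu J,\qquad TJ=\inf_{\mu\in\mathcal M}T_\mu J .$$
A *policy* is a sequence $\pi=\{\mu_0,\mu_1,\dots\}$ in $\mathcal M$. Its cost and the optimal cost are
$$J_\pi(i)=\limsup_{N\to\infty}\,(T_{\mu_0}\cdots T_{\mu_{N-1}}\bar J)(i),\qquad J^*(i)=\inf_\pi J_\pi(i).$$

The model is *nonnegative* if $b\ge0$ and $\bar J\ge0$, and *nonpositive* if $b\le0$ and $\bar J\le0$. It is *finite rational* if the control sets are finite and all data are rational.

A policy is *eventually periodic* if $\mu_{k+l}=\mu_k$ for some $l\ge1$ and all large $k$. It is *eventually stationary* if this holds with $l=1$. We denote by $J^{\rm per}(i)$ the infimum of $J_\pi(i)$ over eventually periodic policies, so that $J^*\le J^{\rm per}$.

### A. The Weights of a Policy

An initial state $i$ and a policy $\pi$ determine the *weights*
$$x_0=e_i,\qquad x_{k+1}=x_kA_{\mu_k}.$$
For every $J\in\Re^n$,
$$(T_{\mu_0}\cdots T_{\mu_{N-1}}J)(i)=\sum_{k=0}^{N-1}x_kb_{\mu_k}+x_NJ. \tag{1}$$
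In a nonnegative or nonpositive model, it follows that
$$J_\pi(i)=\beta+v,\qquad\text{where }\ \beta=\sum_{k=0}^\infty x_kb_{\mu_k},\quad v=\limsup_{N\to\infty}x_N\bar J. \tag{2}$$

As an example, take transition probabilities $p_{ij}(u)$, a termination state $t$, and stage costs $g$ of either sign. The choice
$$A_{ij}(u)=p_{ij}(u)e^{g(i,u,j)},\qquad b(i,u)=p_{it}(u)e^{g(i,u,t)},\qquad \bar J=\mathbf 1$$
gives the risk-averse problem of [2]. Reversing the signs of $g$, $b$, and $\bar J$ gives its risk-seeking counterpart, which is nonpositive.

One may also view $x_k(j)$ as the expected number of individuals of type $j$ in a controlled branching population. A nonpositive model with $b=0$ then asks for the largest yield $-x_k\bar J$ that can be sustained at all sufficiently late times.

### B. Assumptions

**Assumption 1.** Some $\mu\in\mathcal M$ is contractive.

**Assumption 2 (Compactness and Continuity).** Each $U(i)$ is a metric space on which $b(i,\cdot)$ and $A_{ij}(\cdot)$ are continuous, and the sets $\{u\in U(i)\mid b(i,u)\le\lambda\}$, $\lambda\in\Re$, are compact.

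For a nonnegative model these are the standing assumptions of [2]. The level sets used there have the form $\{u\mid b(i,u)+\sum_jA_{ij}(u)J(j)\le\lambda\}$ with $J\ge0$. They are closed subsets of ours, and coincide with ours for $J=0$. For a nonpositive model, Assumption 2 says that the control sets are compact and the data are continuous.

We use two known results. The first is from [2, Props. 5 and 6]. In a nonnegative model satisfying Assumptions 1 and 2, let $\hat J$ be the componentwise infimum of $J_\mu=(I-A_\mu)^{-1}b_\mu$ over contractive $\mu$. Then
$$\hat J=T\hat J,\quad\text{and for each }\eta>0\text{ some contractive }\mu\text{ satisfies }J_\mu\le\hat J+\eta\mathbf 1. \tag{3}$$

The second is Birkhoff's recurrence theorem [16, Ch. 1]. If $\Phi$ is a continuous map of a nonempty compact metric space into itself, then there is a point $\zeta$ such that $\Phi^l\zeta\to\zeta$ as $l\to\infty$ along some infinite set of integers.

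## III. Case of Bounded Weights

In this section we reduce the problem to trajectories with bounded weights, and we replace such a trajectory by an eventually periodic one. It does not suffice to repeat a segment that nearly returns to its starting point, since the error may accumulate. We will show that a suitable segment can be repeated when a linear function of the weights is conserved. In the nonnegative model this function will be supplied by $\hat J$.

### A. Closing a Recurrent Trajectory

Let $\{(y_k,A_k)\}_{k\ge0}$ be a sequence of nonnegative row vectors and matrices. We call it *recurrent* if there is an infinite set $\mathcal L$ of positive integers such that, for each $k$,
$$(y_{k+l},A_{k+l})\to(y_k,A_k)\qquad\text{as }l\to\infty,\ l\in\mathcal L .$$
We write $A_{k,m}=A_k\cdots A_{m-1}$, with $A_{k,k}=I$.

**Proposition 1 (Closing a Recurrent Trajectory).** *Let $\{(y_k,A_k)\}$ be recurrent, and let $W\ge0$ be a column vector such that for all $k$,*
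$$y_{k+1}\ge y_kA_k,\qquad y_{k+1}W=y_kW,\qquad (A_kW)(i)=W(i)\ \text{ if }y_k(i)>0. \tag{4}$$
*Let $S=\operatorname{supp}W$, let $Z$ be its complement, and let $D_k=\operatorname{supp}(y_0^SA_{0,k})$.*

*(a) For $k\le m$ we have*
$$y_m^S\le y_k^SA_{k,m}\le y_kA_{k,m}\le y_m. \tag{5}$$
*If $i\in D_k$ and $(A_k)_{ij}>0$, then $j\in D_{k+1}$. If in addition $i\in Z$, then $j\in Z$.*

*(b) There is an index $k$ with the following property. For every $\epsilon>0$, there are infinitely many $l\in\mathcal L$ such that $D_{k+l}=D_k$, and the matrix $B=A_{k,k+l}$ satisfies*
$$\lim_{r\to\infty}e_iB^r=0,\qquad i\in D_k\cap Z,$$
$$(1-\epsilon)\,y_k^S\le y_k^SB^r\le(1+\epsilon)\,y_k,\qquad r=0,1,\dots \tag{6}$$

*Proof.* (a) By (4), the nonnegative vector $y_{k+1}-y_kA_k$ has zero product with $W$, so it vanishes on $S$. Also by (4), if $i\in Z$ and $y_k(i)>0$, then row $i$ of $A_k$ vanishes on $S$. Hence $y_{k+1}^S=(y_k^SA_k)^S$, and (5) follows by induction. In particular,
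$$\operatorname{supp}y_k^S\subset D_k\subset\operatorname{supp}y_k .$$
The remaining assertions follow from this and the definition of $D_k$.

(b) After a diagonal change of scale, we may assume that $W=1$ on $S$. We may also assume that $y_0^S\ne0$, since otherwise all $D_k$ are empty and the claim is trivial. Throughout, $l$ is a large element of $\mathcal L$.

By (5) and recurrence, for fixed $k$ and $l\ge k$,
$$y_0^SA_{0,k+l}\ \ge\ y_k^SA_{k,k+l}\ \ge\ y_l^SA_{l,l+k}\ \longrightarrow\ y_0^SA_{0,k}. \tag{7}$$
Thus $D_{k+l}\supset D_k$ for large $l$. We fix $k$ so that $D=D_k$ has the largest possible cardinality. Then $D_{k+l}=D$ for large $l$.

By part (a), the rows of $A_{k,k+l}$ indexed by $D$ are supported in $D$. With respect to the partition of $D$ into $C=D\cap S$ and $D\cap Z$, they form a matrix
$$\begin{pmatrix}P_l&F_l\\0&G_l\end{pmatrix}.$$
Let $p$ and $q$ be the restrictions of $y_k$ to $C$ and $D\cap Z$. Both have positive components, and $pP_l\to p$ by (5). We first show that, along an infinite subset of $\mathcal L$,
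$$\sup_{r\ge0}\|pP_l^r-p\|\to0. \tag{8}$$

Let $Q_{m,m'}$ be the submatrix of $A_{m,m'}$ with rows in $D_m\cap S$ and columns in $D_{m'}\cap S$. By (4) and part (a), these matrices are stochastic, have no zero column, and satisfy $Q_{m,m'}Q_{m',m''}=Q_{m,m''}$. Moreover $P_l=Q_{k,k+l}$.

Call $i,i'\in C$ *linked* if rows $i$ and $i'$ of some $Q_{k,m}$ are positive in a common column. This property persists as $m$ grows, so a single matrix $Q_{k,k+m_0}$ exhibits all links. Let $C_1,\dots,C_s$ be the connected components of the graph of links, which we call *classes*. Let $\Delta$ be the space of row vectors on $C$ whose sum over each class is zero.

Define $\|d\|_p^2=\sum_id(i)^2/p(i)$. If $Q$ is stochastic with no zero column, the Cauchy–Schwarz inequality gives
$$\frac{(dQ)(j)^2}{(pQ)(j)}\le\sum_iQ_{ij}\frac{d(i)^2}{p(i)},$$
with equality only if $d(i)/p(i)$ is constant on $\{i\mid Q_{ij}>0\}$. Summing over $j$ yields $\|dQ\|_{pQ}\le\|d\|_p$.

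For $Q=Q_{k,k+m_0}$, equality forces $d/p$ to be constant on each class, which for $d\in\Delta$ means $d=0$. By compactness of the unit sphere, the inequality therefore holds on $\Delta$ with a factor less than 1. Applying the general inequality to $Q_{k+m_0,k+l}$, and using $pP_l\to p$, we obtain a $\theta<1$ such that for large $l$,
$$\|dP_l\|_p\le\theta\|d\|_p,\qquad d\in\Delta. \tag{9}$$

Next let $\tilde C_a$ be the set of columns in which some row of $P_l$ indexed by $C_a$ is positive. By the definition of the classes, the sets $\tilde C_1,\dots,\tilde C_s$ are disjoint. They are also nonempty and cover $C$.

Suppose that $j$ and $j'$ are linked. By recurrence, for large $l$, rows $j$ and $j'$ of $Q_{k+l,k+l+m_0}$ are positive in a common column. Hence any $i,i'$ with $(P_l)_{ij}>0$ and $(P_l)_{i'j'}>0$ are linked, and $j,j'$ lie in the same set $\tilde C_a$. Each class is thus contained in one of the sets $\tilde C_a$. Both partitions have $s$ members, so $\tilde C_a=C_{\sigma(a)}$ for a permutation $\sigma$.

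We restrict $l$ to an infinite set on which $\sigma$ is the same. For any $d$, the sum of $dP_l$ over $C_{\sigma(a)}$ equals the sum of $d$ over $C_a$. Hence $\Delta P_l\subset\Delta$. Also, the class sums of $pP_l$ do not depend on $l$, and so they equal those of its limit $p$. Thus $pP_l-p\in\Delta$, and (9) gives
$$\|pP_l^r-p\|_p\le\sum_{m=0}^{r-1}\|(pP_l-p)P_l^m\|_p\le\frac{\|pP_l-p\|_p}{1-\theta}.$$
This proves (8).

By (8), (5), and (7), respectively, there are positive scalars $\eta_l\to0$ and $\alpha>0$ such that for large $l$ and all $r$,
$$(1-\eta_l)p\le pP_l^r\le(1+\eta_l)p,\qquad pF_l+qG_l\le(1+\eta_l)q,\qquad pF_l\ge\alpha q .$$
The last two inequalities give $qG_l\le(1-\alpha/2)q$ for large $l$, so $G_l^r\to0$ as $r\to\infty$.

Finally, the restriction $z_r$ of $y_k^SB^r$ to $D\cap Z$ satisfies $z_0=0$ and $z_{r+1}=pP_l^rF_l+z_rG_l$. If $z_r\le(1+\epsilon)q$ and $\eta_l<\epsilon$, then
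$$z_{r+1}\le(1+\epsilon)(pF_l+qG_l)-(\epsilon-\eta_l)pF_l\le\big[(1+\epsilon)(1+\eta_l)-(\epsilon-\eta_l)\alpha\big]q .$$
For large $l$ the bracket is at most $1+\epsilon$, and (6) follows by induction on $r$. ∎

### B. Near-Optimality of Periodic Policies

The next proposition applies, in particular, to risk-averse problems with stage costs of both signs. It also covers randomization over finite action sets, since $U(i)$ may be a simplex.

**Proposition 2 (Nonnegative Costs).** *In a nonnegative model that satisfies Assumptions 1 and 2, we have $J^*=J^{\rm per}$.*

*Proof.* Call a set of states $Y$ *cost-free* if $\bar J=0$ on $Y$ and each $i\in Y$ has a control $u$ with $b(i,u)=0$ and $A_{ij}(u)=0$ for all $j\notin Y$. A union of cost-free sets is cost-free, so there is a largest one, $Y$. On $Y$ we have $J^*=J^{\rm per}=0$.

Delete the states of $Y$, together with their rows and columns. This does not increase the cost of any policy at the other states, and leaves it unchanged for policies that use the above controls on $Y$. Hence it preserves $J^*$ and $J^{\rm per}$ at those states. It also preserves both assumptions. By the maximality of $Y$, we may thus assume that no nonempty set is cost-free.

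Fix an initial state and a policy $\pi$ with finite cost $\beta+v$, as in (2). Such policies exist by Assumption 1. For each $\epsilon>0$ we will construct an eventually periodic policy with cost at most $\beta+(1+\epsilon)v+\epsilon$.

*The weights are bounded.* Let $Y$ now be the set of states $i$ for which $\{x_k(i)\}$ is unbounded, and let $i\in Y$. Since $v<\infty$, we have $\bar J(i)=0$. Along a subsequence on which $x_k(i)\to\infty$,
$$b(i,\mu_k(i))\le\frac{\beta}{x_k(i)}\to0,\qquad A_{ij}(\mu_k(i))\le\frac{x_{k+1}(j)}{x_k(i)}\to0\quad\text{for }j\notin Y .$$
By Assumption 2, the controls $\mu_k(i)$ of this subsequence have a limit point $u$. It satisfies $b(i,u)=0$ and $A_{ij}(u)=0$ for $j\notin Y$. Thus $Y$ is cost-free, and hence empty.

*A recurrent limit trajectory.* Let $W=\hat J$. By (3), $W\le b_\mu+A_\mu W$ for all $\mu$. The bounded sequence $\sum_{m<k}x_mb_{\mu_m}+x_kW$ is therefore nondecreasing, and $x_kW$ converges to some $\omega$. Let $\Omega$ be the compact set of limit points of $\{x_k\}$. Every $y\in\Omega$ satisfies $yW=\omega$ and $y\bar J\le v$.

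Choose $\lambda\ge0$ so that the compact set $\mathcal M_0=\{\nu\in\mathcal M\mid b_\nu\le\lambda\mathbf 1\}$ is nonempty. Consider all sequences $\{(y_k,\nu_k)\}$ in $\Omega\times\mathcal M_0$ such that
$$y_kb_{\nu_k}=0,\qquad y_{k+1}\ge y_kA_{\nu_k},\qquad k=0,1,\dots \tag{10}$$

Such sequences exist. Indeed, given $y\in\Omega$, take a subsequence along which $x_k\to y$ and $x_{k+1}\to y'\in\Omega$. If $y(i)>0$, then $b(i,\mu_k(i))\to0$ along this subsequence, because $x_kb_{\mu_k}\to0$. We may therefore assume that $\mu_k(i)$ converges to a control $\nu(i)$ with $b(i,\nu(i))=0$. Complete $\nu$ arbitrarily to an element of $\mathcal M_0$. Then $yb_\nu=0$ and $y'\ge yA_\nu$, and we can continue from $y'$.

The sequences (10) form a compact metrizable set in the product topology, and the shift maps this set into itself. By Birkhoff's theorem, one of them yields a recurrent sequence $\{(y_k,A_k)\}$, where $A_k=A_{\nu_k}$. It satisfies
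$$\omega=y_{k+1}W\ge y_k(b_{\nu_k}+A_kW)\ge y_kW=\omega .$$
Equality holds throughout, which proves (4). We take $k$, $l$, and $B$ from Prop. 1(b).

*The periodic policy.* Let $\mu$ be a contractive policy, to be chosen below. For $k\le m<k+l$, set $\tilde D_m=D_m$ and
$$\tilde\nu_m(i)=\begin{cases}\nu_m(i)&\text{if }i\in D_m,\\ \mu(i)&\text{otherwise.}\end{cases}$$
Extend $\tilde D_m$ and $\tilde\nu_m$ to all $m\ge k$ with period $l$. For $x\ge0$, let
$$V_m(x)=\limsup_{N\to\infty}\ x\,(T_{\tilde\nu_m}\cdots T_{\tilde\nu_{N-1}}\bar J).$$
This function is monotone and subadditive in $x$.

By Prop. 1(a) and (10), weight that lies in $\tilde D_m$ at time $m$ remains in these sets, incurs no cost $b$, and evolves independently of $\mu$. By (5) and (6), $y_k^SB^rA_{k,m}\le(1+\epsilon)y_m$ for all $r$ and $k\le m<k+l$. Hence every finite horizon cost starting from $y_k^S$ at time $k$ is at most $(1+\epsilon)v$, and
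$$V_k(y_k^S)\le(1+\epsilon)v. \tag{11}$$

Consider the finite horizon costs starting at time $m$ from a state $i\in D_m$, where $k\le m<k+l$. If $i\in S$, they are bounded, because $y_m(i)e_i\le y_k^SA_{k,m}$ and $y_m(i)>0$. If $i\in Z$, they tend to zero by Prop. 1. By periodicity, these costs have a common bound for all $m\ge k$, and there is a constant $c\ge1$, independent of $\mu$, such that
$$V_m(e_i)\le cW(i),\qquad i\in\tilde D_m,\ m\ge k. \tag{12}$$

Now take any $x\ge0$. Write $x=z_k+d_k$ and, recursively, $z_mA_\mu=z_{m+1}+d_{m+1}$, where $d_m$ is supported in $\tilde D_m$ and $z_m$ is supported outside it. Since $z_m+d_m\le xA_\mu^{m-k}$, both sequences are summable. The cost from $x$ up to time $N$ is
$$\sum_{m=k}^{N-1}z_mb_\mu+z_N\bar J+\sum_{m=k}^Nd_m\,(T_{\tilde\nu_m}\cdots T_{\tilde\nu_{N-1}}\bar J).$$
The terms of the last sum are dominated by a summable sequence. We take upper limits and use (12) and $W\le J_\mu$ to obtain
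$$V_k(x)\le c\sum_{m=k}^\infty(z_mb_\mu+d_mJ_\mu)=c\,xJ_\mu. \tag{13}$$
The equality follows by summing the relations $z_mJ_\mu=z_mb_\mu+(z_{m+1}+d_{m+1})J_\mu$.

Since $y_k^Z\hat J=0$, we can use (3) to choose $\mu$ so that $c\,y_k^ZJ_\mu<\epsilon$. Since $y_k\in\Omega$, we can then choose $N$ so that $c\,(x_N-y_k^S)^+J_\mu<\epsilon$. We have $x_N\le y_k^S+(x_N-y_k^S)^+$. By (11) and (13), the policy $\{\mu_0,\dots,\mu_{N-1},\tilde\nu_k,\tilde\nu_{k+1},\dots\}$ has cost at most $\beta+(1+\epsilon)v+\epsilon$. ∎

With nonpositive costs, large weights are desirable, and a finite cost no longer implies bounded weights. An additional condition is then needed.

**Proposition 3 (Nonpositive Costs).** *In a nonpositive model that satisfies Assumption 2, we have $J^*=J^{\rm per}$ under either of the following conditions:*

*(a) The sequence $\{T^N\bar J\}$ is bounded.*

*(b) $\bar J(i)<0$ for all $i$.*

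*Proof.* By (1) and the signs of the data, the weights of any policy from any initial state $i$ satisfy
$$(T^{k+N}\bar J)(i)\le x_k(j)\,(T^N\bar J)(j),\qquad\text{for all }j,k,N. \tag{14}$$

(a) Consider the set of states at which $T^N\bar J$ vanishes for all $N\ge0$. At such a state, every control has $b=0$ and sends no weight outside the set. These states can be deleted without changing any cost at the others. By (14), the weights are then bounded uniformly over all policies and initial states.

Let $HV=\max_\mu A_\mu V$. The mapping $H$ is convex and continuous. The sequence $\{H^N\mathbf 1\}$ is bounded, since $(H^N\mathbf 1)(i)$ is the largest total weight attainable from $i$ at time $N$. Let $W$ be a limit point of the averages $W_N=\frac1N\sum_{m<N}H^m\mathbf 1$. Convexity gives
$$HW_N\le W_N+\frac{H^N\mathbf 1-\mathbf 1}{N},$$
so $A_\mu W\le W$ for all $\mu$.

It follows that no weight can leave the set $Z=\{i\mid W(i)=0\}$. Since $W_N\to0$ on $Z$ along a subsequence, there is an $m$ with $H^m\mathbf 1\le1/2$ on $Z$. Hence weight that starts in $Z$ tends to zero under every policy.

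Fix an initial state and a policy with cost $\beta+v$, which is finite by hypothesis. The sequence $\{x_kW\}$ is nonincreasing, so $yW$ is constant on the set $\Omega$ of limit points of $\{x_k\}$. Since $\mathcal M$ is compact, the sequences in $\Omega\times\mathcal M$ with $y_{k+1}=y_kA_{\nu_k}$ form a nonempty compact set that the shift maps into itself. We take a recurrent one, and set $A_k=A_{\nu_k}$. It satisfies (4), because $A_kW\le W$ and $y_kA_kW=y_kW$.

Let $\epsilon\in(0,1)$, and take $k$ from Prop. 1(b). Along $\mathcal L$ we have
$$y_k^SA_{k,k+l}=y_{k+l}-y_k^ZA_{k,k+l}\to y_k .$$
We can therefore choose $l$ so that both (6) and $y_k^SB\ge(1-\epsilon)y_k$ hold. Together they give $y_kB^r\ge(1-\epsilon)^2y_k$ for all $r$.

Choose $N$ with $x_N\ge(1-\epsilon)y_k$ and $\sum_{m<N}x_mb_{\mu_m}\le\beta+\epsilon$. Follow the given policy for $N$ stages, and then repeat $\nu_k,\dots,\nu_{k+l-1}$ forever. Each subsequent weight vector is at least $(1-\epsilon)^3y_m$ for some $m$, and $y_m\bar J\le v$. The cost is thus at most $\beta+\epsilon+(1-\epsilon)^3v$. Letting $\epsilon\downarrow0$ proves the claim.

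(b) Fix an initial state $i_0$, and discard the states that cannot receive positive weight from it. We may assume that $J^{\rm per}(i_0)=-\Lambda>-\infty$. We will verify condition (a).

Every finite sequence of decisions extends to an eventually stationary policy. Hence all partial sums $\sum_{k<N}x_kb_{\mu_k}$ from $i_0$ are at least $-\Lambda$.

Let $Y$ be the set of initial states from which $\liminf_Nx_N\mathbf 1=0$ under every eventually stationary policy. No weight can leave $Y$. From each $j\notin Y$, some eventually stationary policy has a cost at most $-\alpha_j$, with $\alpha_j>0$, because $\bar J<0$. Switching to that policy at time $k$ shows that the weights from $i_0$ always satisfy $x_k(j)\le\Lambda/\alpha_j$.

It remains to bound the weights on $Y$, for which we use the weighted norm argument of Hoffman and Veinott [3]. Let $A'_\mu$ be the restriction of $A_\mu$ to $Y$. Its spectral radius is less than 1. Otherwise a Perron eigenvector $\xi\ge0$ would satisfy $(A'_\mu)^N\xi\ge\xi$ for all $N$, and a state with $\xi(i)>0$ could not belong to $Y$.

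The vector $h_\mu=(I-A'_\mu)^{-1}\mathbf 1$ is continuous in $\mu$. Let $h$ be such a vector with the largest sum of components, and let $\nu$ maximize $A'_\nu h$ in every component. Then $\mathbf 1+A'_\nu h\ge h$, and iteration gives $h_\nu\ge\mathbf 1+A'_\nu h\ge h$. By the choice of $h$, these are equalities. Hence, for some $\theta<1$,
$$A'_\mu h\le h-\mathbf 1\le\theta h\qquad\text{for all }\mu .$$

The weight entering $Y$ at each stage is uniformly bounded, so the weights on $Y$ are uniformly bounded too. Since $(T^N\bar J)(i_0)$ is the least $N$-stage cost from $i_0$, it is bounded in $N$. By (14), the same is true at every remaining state, and part (a) applies. ∎

Periodic policies cannot be replaced by stationary ones in Prop. 2, even after an arbitrary initial segment.

**Example 1 (Eventually Stationary Policies Do Not Suffice).** Take six states, with $\bar J=(1,2,1,1,1,2)$. State 1 sends weight $1/2$ to each of the states 2 and 5. The transitions $2\to3\to4\to2$ and $5\to6$ have weight 1. At state 6 we may either stay or move to 5, again with weight 1. All these controls have $b=0$. Every state also has a terminating control with $b=3$ and a zero row, so Assumption 1 holds.

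Repeating the path $5,6,6$ gives cost $3/2$ from state 1. An eventually stationary policy that terminates no positive weight occupies states 2 and 6 simultaneously infinitely often, and has cost 2. A policy that terminates positive weight has cost more than 2.

### C. Computational Methods

**Proposition 4 (A Monotonically Convergent Algorithm).** *There is an algorithm that, given a state $i$ of a finite rational model satisfying the hypotheses of Prop. 2 or Prop. 3, generates a nonincreasing sequence in $\mathbb Q\cup\{\pm\infty\}$ that converges to $J^*(i)$.*

*Proof.* We enumerate the eventually periodic policies and report the least cost found so far. It suffices to show that each such cost can be computed exactly.

Add a state that accumulates $|b|$. For large $N$ in a fixed residue class modulo the period, the absolute values of the $N$-stage costs form a sequence $xB^rc$, where $x$, $B$, and $c$ are nonnegative and rational. Replace the period by a multiple, so that each irreducible diagonal block of $B$ is aperiodic or zero. Discard the indices that lie on no path from $\operatorname{supp}x$ to $\operatorname{supp}c$.

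If the spectral radius of $B$ now exceeds 1, the sequence tends to $\infty$. Otherwise 1 is the only possible eigenvalue of modulus 1. The sequence is then a polynomial in $r$ plus a term that tends to zero, and the polynomial has rational coefficients that can be found by linear algebra. In either case the limit is computable, and the cost is obtained by comparing the residue classes. ∎

We claim no rate of convergence or stopping rule for this algorithm. Its role is to show that a convergent method exists, which fails in the next section.

## IV. Case of Unbounded Weights

We now consider finite rational nonpositive models without the conditions of Prop. 3. A sequence of rationals is *computable* if some Turing machine, called a *program* for the sequence, prints its terms in order. Given a program for $\{q_m\}\subset[1,2]$, we will construct a model with
$$J^*(1)=-\liminf_{m\to\infty}q_m .$$

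### A. Coordinating the Controls

Controls at different states are chosen independently. We first show that the cost criterion can force them to agree from some time on.

A *register system* consists of a finite alphabet $\Sigma$ with at least two letters, nonnegative rational $d\times d$ matrices $B_a$ for $a\in\Sigma$, and a nonnegative rational row vector $\xi_0$. We set $B_{\rm stop}=0$. A *schedule* assigns a choice $a_k(j)\in\Sigma\cup\{{\rm stop}\}$ to each round $k\ge0$ and each register $j=1,\dots,d$. It generates the vectors
$$\xi_{k+1}=\sum_{j=1}^d\xi_k(j)\,e_jB_{a_k(j)} .$$

Round $k$ is *coordinated* if all registers choose the same letter $a\in\Sigma$, in which case $\xi_{k+1}=\xi_kB_a$. The *yield* of the schedule is $\liminf_k\min_j\xi_k(j)$ if all but finitely many rounds are coordinated, and is zero otherwise.

**Proposition 5 (Coordination).** *From a register system one can compute a finite rational nonpositive model with $b=0$ that has the following properties.*

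*(a) It has a contractive policy, and its state and control sets depend only on $d$ and $\Sigma$.*

*(b) Each policy $\pi$ induces a schedule with yield $-J_\pi(1)$, and every schedule arises in this way. Eventually periodic policies induce eventually periodic schedules.*

*(c) For $i\ne1$, the number $-J_\pi(i)$ is either zero or the yield of a schedule started from a unit vector in place of $\xi_0$.*

*Proof.* Number the triples $(j_1,j_2,a)$, consisting of two registers and a letter, by $s=1,\dots,R$, where $R=d^2|\Sigma|$. The model has an initial state 1, states $(j,r)$ for $1\le j\le d$ and $0\le r<R$, and states $o_1,\dots,o_R$. We set $\bar J(o_1)=-1$, and $\bar J=0$ elsewhere.

Only the states $(j,0)$ have more than one control, and their control set is $\Sigma\cup\{{\rm stop}\}$. The entries of $A$ are zero except as follows.

- State 1 sends weight $\xi_0(j)$ to $(j,0)$.
- For $r\ge1$, state $(j,r)$ sends weight 1 to $(j,r+1\bmod R)$.
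- For $s\ge2$, state $o_s$ sends weight 1 to $o_{s-1}$.
- Under $u\in\Sigma$, state $(j,0)$ sends weight $(B_u)_{jj'}$ to $(j',1)$. For each triple $s=(j_1,j_2,a)$, it also sends weight 1 to $o_s$ if $j=j_1$ and $u\ne a$, or if $j=j_2$ and $u=a$.

The policy that always stops has a nilpotent matrix, which proves (a).

A policy induces the schedule $a_k(j)=\mu_{1+kR}((j,0))$. Starting from state 1, the states $(j,0)$ carry the weights $\xi_k(j)$ at time $1+kR$, and no weight at other times. For $s=(j_1,j_2,a)$, the weight of $o_1$ at time $1+kR+s$ is
$$\xi_k(j_1)\,\big[a_k(j_1)\in\Sigma\setminus\{a\}\big]+\xi_k(j_2)\,\big[a_k(j_2)=a\big], \tag{15}$$
where the brackets denote indicators.

If round $k$ is coordinated, then (15) equals $\xi_k(j_1)$ or $\xi_k(j_2)$, and it equals $\xi_k(j)$ when $j_1=j_2=j$. Its minimum over $s$ is therefore $\min_j\xi_k(j)$.

If the round is not coordinated, that minimum is zero. Indeed, either some register $j$ stops, and (15) vanishes for $(j,j,a)$, or we have $a_k(j_1)=a\ne a_k(j_2)$ for some triple, and (15) vanishes for that triple.

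Since $-J_\pi(1)$ is the lower limit of the weight of $o_1$, this proves (b). From a state $(j,r)$, the same calculation applies after a time shift, with $e_j$ in place of $\xi_0$. From a state $o_s$, the cost is zero. This proves (c). ∎

### B. Checking a Computation by Linear Operations

We next describe the finite stages of a computation by words whose correctness can be tested with a product of matrices.

Each word $w$ will also have a *draft value* $\psi(w)$ and an *output* $\phi(w)$. Both equal 1 for the empty word $\varnothing$. Each letter either leaves them unchanged or performs one of the operations
$$\psi\leftarrow\frac{\psi+1}2,\qquad \psi\leftarrow\frac{\psi+2}2,\qquad \phi\leftarrow\psi. \tag{16}$$
Thus both remain in $[1,2]$. From any starting value, a suitable sequence of $j$ operations of the first two kinds brings $\psi$ within $2^{-j}$ of any prescribed point of $[1,2]$.

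For matrices $G_a$ indexed by letters, $G_w$ denotes their product along the word $w$. The length of $w$ is $|w|$.

**Proposition 6 (Linear Test of a Computation).** *There are a finite alphabet $\Sigma_0$, with actions on $(\psi,\phi)$ as above, integer matrices $G_a$ for $a\in\Sigma_0$, an integer column vector $g_1$, and an integer $\kappa\ge1$, for which the following holds.*

*Given a program for a sequence $\{q_m\}\subset[1,2]$ with lower limit $q$, one can compute an integer row vector $g_0$ and words $w_0,w_1,\dots$, called valid, such that:*

*(a) The integer $f(w)=g_0G_wg_1$ equals 1 if $w$ is valid, and is nonpositive otherwise.*

*(b) The lengths $t_s=|w_s|$ satisfy $s\le t_s\le t_0+\kappa s$.*

*(c) $\liminf_s\phi(w_s)=q$.*

*(d) For each $\epsilon>0$ there are arbitrarily large $L$ such that every valid word $w$ with $L\le|w|\le2^{L^2}$ satisfies $\phi(w)\le q+\epsilon$.*

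*Proof.* Let $N_0=2$ and $N_j=2^{2^{N_{j-1}}}$. Consider a fixed Turing machine that receives the program as input, and some of whose transitions are labeled with the operations (16). In stage $j=1,2,\dots$ it does the following.

1. It simulates the first $j$ steps of the program and finds the last term $r_j$ completely printed, with $r_j=1$ if there is none.
2. It performs $j$ operations that bring $\psi$ within $2^{-j}$ of $r_j$, and then performs $\phi\leftarrow\psi$.
3. It counts up to $N_j$.

Apart from an initial segment, $\{r_j\}$ is the sequence $\{q_m\}$ with each term repeated a finite positive number of times. Hence $\liminf_jr_j=q$.

We simulate this machine by a deterministic queue machine. An *instruction* $a$ of a queue machine is a pair consisting of an internal state and a symbol $\sigma(a)$ from a finite alphabet $\Gamma$. It applies when the machine is in that state and $\sigma(a)$ is at the front of the queue. It removes this symbol, appends a word $h(a)$ at the back, and prescribes the next internal state.

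The standard simulation (cf. [17]) keeps the used part of the tape in the queue, together with markers, and rotates the queue to carry out each step. The queue is never empty, and the slowdown is polynomial. We attach the operation (16) of each simulated step, if there is one, to the instruction that completes that step. Only the initial queue $z_0$ depends on the program.

Let $\Sigma_0$ be the disjoint union of $\Gamma$ and the set of instructions. The letters in $\Gamma$ leave $\psi$ and $\phi$ unchanged. Let $w_s$ consist of the first $s$ instructions $a_1,\dots,a_s$ executed, followed by the contents of the queue after these steps. Then
$$s\le t_s=|z_0|+\sum_{i=1}^s|h(a_i)|,$$
so (b) holds with $\kappa=\max\{1,\max_a|h(a)|\}$.

Let $s_j$ be the step at which $\phi\leftarrow\psi$ is performed for the $j$th time. For $s_j\le s<s_{j+1}$ we have $|\phi(w_s)-r_j|\le2^{-j}$, which proves (c).

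We have $s_{j+1}\ge N_j$, while for a fixed program $s_j$ is bounded by a polynomial in $N_{j-1}$. Hence $L_j=t_0+\kappa s_j$ satisfies $2^{L_j^2}<s_{j+1}$ for large $j$. By (b), the inequalities $L_j\le t_s\le2^{L_j^2}$ then imply $s_j\le s<s_{j+1}$. Taking $j$ along a subsequence with $r_j\to q$ proves (d).

To prove (a), let $\chi(w)=1$ if $w=a_1\cdots a_sz$, where $z$ is a word over $\Gamma$ and the $a_i$ are instructions whose internal states follow one another correctly from the initial one. Let $\chi(w)=0$ otherwise. The function $\chi$ is computed by a fixed finite automaton.

A word with $\chi(w)=1$ is valid if and only if
$$z_0\,h(a_1)\cdots h(a_s)=\sigma(a_1)\cdots\sigma(a_s)\,z. \tag{17}$$
Necessity is clear. For sufficiency, suppose that $a_1,\dots,a_i$ are the first $i$ instructions executed, where $0\le i<s$. The queue is nonempty after these steps, and its front symbol is the $(i+1)$st symbol on the left side of (17). This symbol is $\sigma(a_{i+1})$, so $a_{i+1}$ is the next instruction executed. By induction all $s$ instructions are correct, and (17) then identifies $z$ as the remaining queue.

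Identify $\Gamma$ with the nonzero digits in base $|\Gamma|+1$. As a word is read, we update two integers $n_1$ and $n_2$. Initially $n_1$ has the digits $z_0$, and $n_2=0$. An instruction $a$ appends the digits $h(a)$ to $n_1$ and the digit $\sigma(a)$ to $n_2$. A letter in $\Gamma$ is appended to $n_2$ only. Then (17) is equivalent to $n_1=n_2$, so
$$f(w)=\chi(w)-\big(n_1(w)-n_2(w)\big)^2$$
has the values required in (a).

Each letter acts on $n_1$ and $n_2$ by affine maps with integer coefficients. It therefore acts by an integer matrix $G_a$ on the row vector that consists of $1,n_1,n_2,n_1^2,n_1n_2,n_2^2$ and the indicators of the states of the automaton. Since $f$ is a fixed integer linear function of this vector, (a) follows. ∎

### C. Main Results

We now combine the two constructions. A schedule will present a sequence of words, separated by a new letter $\#$, and the output of each word will limit the yield while the next word is read. The difficulty is that the controller may present invalid words, or may favor the stages of the computation that have a large output.

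Two quantities deal with this. A *reserve* $K$ loses a fraction of its value after each word, and stays away from zero only if the words become long. A *budget* $M$ limits the length of a word, and grows only after valid words. Together they force the controller to present a valid word in every sufficiently late range of lengths $[L,2^{L^2}]$.

**Proposition 7 (Realization of Lower Limits).** *From a program for a sequence of rationals $\{q_m\}\subset[1,2]$, one can compute a finite rational nonpositive model with $b=0$ such that:*

*(a) The state and control sets do not depend on the program. There is a contractive policy, and $-2\le J^*(i)\le0$ for all $i$.*

*(b) $J^*(1)=-\liminf_mq_m$, and this cost is attained.*

*(c) Every eventually periodic policy has cost 0 from state 1.*

*Proof.* We use the notation of Prop. 6. Let $\gamma\le1/2$ be the reciprocal of a positive integer, chosen so small that
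$$\gamma\max_i|g_0(i)|\le\frac12,\qquad \gamma\sum_i|g_1(i)|\le1,\qquad \gamma\sum_i|(G_a)_{ij}|\le1\quad\text{for all }a,j .$$
Let $\delta=\gamma/(2\kappa)$ and $v(w)=\gamma^{|w|+1}g_0G_w$. By induction on $|w|$, all components $v_i(w)$ lie in $[-1/2,1/2]$.

*The register system.* For scalars $M,K,Y\ge0$ and a word $w$ over $\Sigma_0$, let $\xi[M,K,Y,w]$ be the row vector with the components
$$M,\qquad M\big(1+v_i(w)\big)\ \text{ and }\ M\big(1-v_i(w)\big)\ \text{ for each }i,\qquad 2^{-|w|}M,$$
$$K,\qquad K\big(1-\delta^{|w|+2}\big),$$
$$2,\qquad2\psi(w),\qquad2\phi(w),\qquad Y .$$
We call the register holding $2^{-|w|}M$ the *timer*, and the register holding 2 the *unit*.

Let $\Sigma=\Sigma_0\cup\{\#\}$. We define nonnegative rational matrices $B_a$, $a\in\Sigma$, such that
$$\xi[M,K,Y,w]\,B_a=\xi[M,K,Y,wa],\qquad a\in\Sigma_0, \tag{18}$$
$$\xi[M,K,Y,w]\,B_\#=\xi\Big[M\big(1+\gamma^{|w|+2}f(w)\big),\ K\big(1-\delta^{|w|+2}\big),\ \phi(w),\ \varnothing\Big]. \tag{19}$$
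To do so, we must express each new component as a fixed nonnegative combination of the old ones. Whenever $\sum_i|c_i|\le1$, we have
$$M\Big(1+\sum_ic_iv_i\Big)=\Big(1-\sum_i|c_i|\Big)M+\sum_i|c_i|\,M\big(1+\operatorname{sgn}(c_i)v_i\big). \tag{20}$$

For $a\in\Sigma_0$, we obtain $M(1\pm v_j(wa))$ from (20) with $c_i=\pm\gamma(G_a)_{ij}$. We halve the timer, and update the second reserve register by
$$K(1-\delta^{t+3})=(1-\delta)K+\delta\,K(1-\delta^{t+2}).$$
The operations (16) are nonnegative combinations of the registers $2$, $2\psi$, and $2\phi$. The registers $M$, $K$, $Y$ and the unit are copied.

For the letter $\#$, the new $M$ is given by the right side of (20) with $c=\gamma g_1$. The new $K$ is a copy of the second reserve register. The new $Y$ is half of the register $2\phi$, and the unit is copied. Every other register is set to the multiple of the new $M$, the new $K$, or the unit that is prescribed for the empty word.

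It follows that $B_\#$ maps *every* nonnegative vector whose unit register equals 2 to a vector of the form $\xi[M,K,Y,\varnothing]$. This limits the effect of any initial uncoordinated rounds.

We take $\xi_0=\xi[2^{t_0+2},8,1,\varnothing]$ and apply Prop. 5. Under any schedule, the unit receives nothing from the other registers. It keeps its value until it chooses stop, and is zero afterwards. Every yield is thus at most 2, including the yields from unit initial vectors. This proves (a).

*A schedule with yield $q$.* Consider the coordinated schedule
$$(w_0\#)^{m_0}(w_1\#)^{m_1}(w_2\#)^{m_2}\cdots,\qquad m_s=\kappa\,\gamma^{-(t_s+2)} .$$
We have $(1+x)^{1/x}\ge2$ for $0<x\le1$. By (19), the $m_s$ repetitions of $w_s\#$ therefore multiply $M$ by at least $2^\kappa$. While $w_s$ is being read, it follows that
$$M\ge2^{t_0+2+\kappa s}\ge2^{t_s+2}.$$
The fractions lost by the reserve have sum
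$$\sum_{s=0}^\infty m_s\delta^{t_s+2}\le\kappa\sum_{s=0}^\infty(2\kappa)^{-(s+2)}\le\frac12,$$
so $K\ge4$ at all times.

All registers other than $Y$ are thus always at least 2, while $Y\in[1,2]$. The yield is the lower limit of $Y$, which is $q$ by (19) and Prop. 6(c).

*No schedule has a larger yield.* Take a schedule with positive yield. From some round on, all rounds are coordinated and all registers are at least some $\eta>0$. In particular, the unit equals 2. Since each letter in $\Sigma_0$ halves the timer, the letter $\#$ occurs infinitely often.

After a sufficiently late occurrence of $\#$, the schedule has the form $z_1\#z_2\#\cdots$, where the $z_r$ are words over $\Sigma_0$, and the registers evolve by (18) and (19). Let $\ell_r=|z_r|$, and let $M_r$ and $K_r$ be the values of $M$ and $K$ while $z_r$ is read.

Since $K_{r+1}=K_r(1-\delta^{\ell_r+2})\ge\eta$ for all $r$, the sum $c=\sum_r\delta^{\ell_r}$ is finite. Consequently,
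$$\text{for each }L,\text{ at most }c\,\delta^{-L}\text{ indices }r\text{ have }\ell_r<L. \tag{21}$$
In particular $\ell_r\to\infty$, so the schedule is not eventually periodic. This proves (c).

At the end of $z_r$, the lower bound on the timer gives
$$M_r\ge\eta\,2^{\ell_r}, \tag{22}$$
so $M_r\to\infty$. By (19) and Prop. 6(a), we have $M_{r+1}\le2M_r$ if $z_r$ is valid, and $M_{r+1}\le M_r$ otherwise. Hence infinitely many of the words $z_r$ are valid.

Given $L$, let $z_r$ be the first valid word in the schedule with length at least $L$. All valid words before it are shorter than $L$. By (21),
$$M_r\le2^{c\delta^{-L}}M_1 .$$
Combining this with (22), we find that for all sufficiently large $L$,
$$L\le\ell_r\le c\,\delta^{-L}+\log_2(M_1/\eta)\le2^{L^2}.$$

Now let $\epsilon>0$, and let $L$ tend to infinity through the values given by Prop. 6(d). We obtain infinitely many $r$ with $\phi(z_r)\le q+\epsilon$. After each of these words, (19) sets $Y$ to a value at most $q+\epsilon$. The yield is therefore at most $q+\epsilon$. Since $\epsilon$ is arbitrary, (b) follows. ∎

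In these models $\hat J=0$ and $J^{\rm per}(1)=0$, while $J^*(1)\le-1$. Thus the conditions of Prop. 3 cannot be replaced by Assumption 1 together with finiteness of $J^*$, even when the control sets are finite.

We can now identify all the numbers that occur as optimal costs.

**Proposition 8 (Characterization of the Optimal Costs).** *For a real number $r\le0$, the following are equivalent:*

*(i) $r=J^*(i)$ for some state $i$ of some finite rational nonpositive model.*

*(ii) $r$ is the upper limit of a computable sequence of rationals.*

*When they hold, the model can be chosen with state and control sets that do not depend on $r$, with a contractive policy, and with $J^*$ real-valued.*

*Proof.* Let $r=\limsup_mr_m<0$, with $\{r_m\}$ computable. Choose a rational $\lambda>0$ with $-r/\lambda\in(1,2)$, and let $q_m$ be the point of $[1,2]$ nearest to $-r_m/\lambda$. Then $\liminf_mq_m=-r/\lambda$. Apply Prop. 7 and multiply $\bar J$ by $\lambda$. Since $b=0$, this gives $J^*(1)=r$. For $r=0$, take any model of Prop. 7 and replace $\bar J$ by zero.

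For the converse, we use the following known fact (cf. Zheng and Weihrauch [18]).

> Let $\rho_{N,K}$, $K\ge N\ge0$, be a computable array of nonnegative rationals that is nonincreasing in $K$. Suppose that the limits $\rho_N=\lim_K\rho_{N,K}$ are nondecreasing and converge to $\rho<\infty$. Then $\rho$ is the lower limit of a computable sequence of rationals.

To see this, enumerate without repetition the pairs $(N,p)$ of nonnegative integers with $p2^{-N}>\rho_N$, and print $p2^{-N}$ for each. The enumeration is effective, because the inequality holds exactly when $p2^{-N}>\rho_{N,K}$ for some $K$. For each $N$, some pair $(N,p)$ contributes a number at most $\rho_N+2^{-N}$. For each $\theta<\rho$, only finitely many pairs contribute a number at most $\theta$. The lower limit is therefore $\rho$.

Now assume (i). Let $c_k(\pi)\ge0$ be the negative of the $k$-stage cost of $\pi$ from $i$, and set
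$$\rho_{N,K}=\max_\pi\ \min_{N\le k\le K}c_k(\pi). \tag{23}$$
This is a computable array of rationals, nonincreasing in $K$. The set of policies is compact in the product topology, and each $c_k$ is continuous. Hence
$$\rho_N=\max_\pi\,\inf_{k\ge N}c_k(\pi),$$
and these numbers increase to $\sup_\pi\liminf_kc_k(\pi)=-r$. The preceding fact yields (ii). ∎

### D. Computational Methods

We use two facts from computability theory [19]. Number the Turing machines $e=1,2,\dots$, and let $F$ be the set of those that print only finitely many times. The set $F$ is $\Sigma^0_2$-complete, that is, complete among the sets defined by an existential quantifier followed by a universal quantifier and a decidable condition. By Shoenfield's limit lemma, its indicator function is consequently not the pointwise limit of a computable sequence of $\{0,1\}$-valued functions.

**Proposition 9 (Nonexistence of a Convergent Algorithm).**

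*(a) There is a finite rational nonpositive model, with a contractive policy and real-valued $J^*$, for which no computable sequence of rationals converges to $J^*(1)$.*

*(b) For finite rational nonpositive models, deciding whether $J^*(1)<-3/2$ is $\Sigma^0_2$-complete. It remains $\Sigma^0_2$-hard when the state and control sets are fixed as in Prop. 7 and $J^*(1)$ is known to be either $-1$ or $-2$.*

*Proof.* (a) Let $q=1+\sum_{e\in F}4^{-e}$. Define $\rho_{N,K}$ as 1 plus the sum of $4^{-e}$ over the machines $e\le N$ that do not print during steps $N,\dots,K$. This array has the properties used in the proof of Prop. 8, with $\rho=q$. Hence $-q$ is the optimal cost at state 1 of a model of the stated kind.

The base 4 digits of $q-1$ are all 0 or 1, so each digit can be read from any sufficiently close approximation of $q$. A computable sequence converging to $-q$ would therefore express the indicator of $F$ as a computable pointwise limit, which is impossible.

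(b) With $\rho_{N,K}$ as in (23), we have $J^*(1)<-3/2$ if and only if there exist $N$ and a rational $\theta>3/2$ such that $\rho_{N,K}\ge\theta$ for all $K\ge N$. The problem thus belongs to $\Sigma^0_2$.

For hardness, given a machine $e$, let $q_m=1$ if it prints at step $m$, and $q_m=2$ otherwise. The model of Prop. 7 has $J^*(1)=-2$ if $e\in F$, and $J^*(1)=-1$ otherwise. ∎

These conclusions also hold for ordinary finite Markov decision problems with stage costs of both signs and a discount factor greater than 1, under the same class of policies. Given a model of Prop. 7, choose an integer $\alpha\ge2$ that bounds all row sums. Let $p_{ij}(u)=A_{ij}(u)/\alpha$, send the remaining probability to a cost-free absorbing state, and set
$$g(i,u)=\sum_jA_{ij}(u)\bar J(j)-\bar J(i).$$
From state 1, the expected discounted $N$-stage cost telescopes to $x_N\bar J$, so every policy has the same cost as before.

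## V. Concluding Remarks

The nonnegative and nonpositive affine monotonic models differ in whether their optimal cost can be approached by computation at all. In the nonnegative model, under Assumptions 1 and 2, the solution $\hat J$ of Bellman's equation found in [2] gives a conserved quantity for the limiting behavior of every finite cost policy. This is enough to approach $J^*$ with eventually periodic policies, even when $J^*$ does not solve the equation. In the nonpositive model the same argument works under either condition of Prop. 3. Without these conditions, growing weights can carry out an arbitrary computation, and every number allowed by the form of the definition of $J^*$ occurs.

Some questions remain. Proposition 4 gives convergence but no error bound, and we have not determined whether $J^*$ can be computed to a prescribed accuracy in all the cases that it covers. The coordination argument uses the absence of randomization, so Section IV does not address randomized or history-dependent policies. Finally, the fixed number of states in Prop. 7 comes from a universal machine, and we do not know how small it can be made.
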